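\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\Gamma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ip}[2]{(#1,#2)_\varrho}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{A Network Model for Urban Planning\\ with Arbitrary Convex Hamiltonians}
\author{Claude}
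\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Camilli, Festa and Marzufero model a city by a two population Mean-Field Game on a network, coupled with an Optimal Transport problem. Their existence and uniqueness theorem requires globally Lipschitz $C^1$ Hamiltonians, a $C^1$ commuting cost, nonlocal rents and initial densities bounded away from zero. We prove existence for all convex, locally bounded Hamiltonians, with no growth condition and only measurable dependence on the position, for all continuous commuting costs and all initial probability measures. The rents may be local. Uniqueness is obtained without strict monotonicity and, on short horizons, without monotonicity. The main tool is a new estimate for viscous Hamilton-Jacobi equations on networks: solutions with a bounded source are Lipschitz in space and $2/3$-H\"older in time, uniformly with respect to the growth of the Hamiltonian. The exponent $2/3$ is optimal.
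\end{abstract}

\noindent\textbf{Keywords.} Network; Mean-Field Game; Optimal Transport; gradient estimate.

\smallskip\noindent\textbf{2020 Mathematics Subject Classification.} 91A16; 49Q22; 35R02; 49N80; 35B45.

\section{Introduction}

Households and firms choose their locations by weighing rents, wages and the costs of moving and commuting. These prices in turn depend on the choices of everybody else. Barilla, Carlier and Lasry \cite{BCL} described this feedback on the torus by a Mean-Field Game (MFG) \cite{LL} for two populations, in which wages are Kantorovich potentials for the transport of workers to firms. They found weak solutions by minimizing a convex functional.

Camilli, Festa and Marzufero \cite{CFM} placed the model on a network of streets and allowed different rents for the two populations. Their main theorem \cite[Theorem 3.1]{CFM} gives existence of a solution when the Hamiltonians are convex, $C^1$ and globally Lipschitz, the commuting cost is $C^1$, the rents are Lipschitz for the Wasserstein distance, and the initial data are $L^2$ densities with a positive lower bound. It gives uniqueness under a strict form of monotonicity. These hypotheses exclude the quadratic Hamiltonians and the commuting costs $|x-y|$ and $|x-y|^{1/2}$ used in the simulations of \cite{CFM}.

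The restriction on the Hamiltonians comes from the theory of Achdou, Dao, Ley and Tchou \cite{ADLT2} for time dependent MFG on networks, where the quadratic case is left for future work. Quadratic growth is allowed for stationary problems in \cite{CM,ADLT1}. In the Euclidean setting, Lipschitz estimates for superquadratic parabolic equations with rough sources are due to Cirant and Goffi \cite{CG} and Cirant \cite{Ci}. They concern Hamiltonians that behave like a fixed power of the gradient, and they do not apply at a vertex, where edges with unrelated Hamiltonians meet. At a Dirichlet boundary the gradient can indeed blow up \cite{So}.

In this paper we remove the growth condition altogether. Theorem \ref{thm:main} contains the theorem of \cite{CFM} and extends it as follows.
\begin{itemize}
\item A solution with Lipschitz value functions exists for all Hamiltonians that are convex in the gradient and bounded on bounded sets. They need not be coercive, differentiable, or continuous in the position.
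\item The commuting cost is any continuous function and the initial data are any probability measures. The rents may be local and, within limits, unbounded.
\item For differentiable Hamiltonians, plain monotonicity of the rents gives uniqueness of the densities. For $C^{1,1}$ Hamiltonians, monotonicity may fail by an explicit amount. If one Hamiltonian is strictly convex, the densities determine the wages, even when the transport problem has many Kantorovich potentials.
\end{itemize}

The main new ingredient is Theorem \ref{thm:HJ}, a gradient bound for the Hamilton-Jacobi equation which depends on $H(x,p)$ only through its size for $|p|\le1$. We are not aware of such a bound even on an interval. The equation cannot be differentiated in space, because of the vertices and of the roughness of $H$. Nor can it be differentiated in time, because wages are in general only measurable in $t$. We double the time variable instead, and use a barrier generated by a point source to obtain H\"older continuity in time with an exponent larger than $1/2$. The gradient bound follows from this.

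Several classical ideas enter the proofs. Doubling of variables with a concave modulus, usually performed in space, goes back to Kruzhkov \cite{Kr} and Ishii and Lions \cite{IL}. Multiplying a subsolution by $1-\eps$ is a standard way to exploit convexity \cite{Ba}. For nondifferentiable Hamiltonians we follow Osborne and Smears \cite{OS}, who write MFG systems as differential inclusions and use Kakutani's theorem. Uniqueness starts from the Lasry-Lions identity \cite{LL} and from the monotonicity of Kantorovich potentials, as in \cite{CFM}. Short time uniqueness for several populations, without the transport term, was studied in \cite{BC}.

Section \ref{sec:model} recalls the model. Section \ref{sec:main} contains the main theorem and its proof, and Section \ref{sec:HJ} the gradient estimate on which it rests. Section \ref{sec:ex} shows by examples that several hypotheses are needed. Auxiliary facts on the heat equation, the Fokker-Planck equation and Optimal Transport are proved in Appendix \ref{app}.

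\section{The Two Population Model}\label{sec:model}

We recall the setting of \cite{CFM}. The network $\G$ is a connected union of finitely many segments $\G_\alpha$, $\alpha\in\cA$, of lengths $\ell_\alpha$, which meet only at their endpoints. The set of endpoints (vertices) is $\cV=\{\nu_j\}$, and $\cA_j$ indexes the edges containing $\nu_j$. Each edge is parametrized by arc length and $\partial$ is the corresponding derivative. The outward derivative of $v|_{\G_\alpha}$ at $\nu_j$ is $\partial_\alpha v(\nu_j)=n_{j\alpha}\partial v|_{\G_\alpha}(\nu_j)$, where $n_{j\alpha}=\pm1$. We write $d_\G$ for the geodesic distance, $dx$ for the length measure, $|\G|$ for the total length and $Q=(0,T)\times\G$. In \cite{CFM} the measure is divided by $|\G|$, which only rescales the densities.

\medskip\noindent\textbf{The Control Problems.}
The index $\iota=1$ stands for workers and $\iota=2$ for firms. On $\G_\alpha$, an agent of population $\iota$ controls the drift of a diffusion with viscosity $\mu^\iota_\alpha>0$. At $\nu_j$ the agent enters $\G_\alpha$ with probability proportional to $\gamma^\iota_{j\alpha}\mu^\iota_\alpha$, where $\gamma^\iota_{j\alpha}>0$. The running cost is the sum of a mobility cost $L^\iota$, a rent $R^\iota$ and a labour market term $\theta_\iota$. The Hamiltonian is $H^\iota(x,p)=\sup_{u}\{-up-L^\iota(x,u)\}$, and we do not require the controls to be bounded.

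\medskip\noindent\textbf{The Labour Market.}
Let $\cM$ be the set of probability measures on $\G$, with the topology of weak convergence, and let $c$ be a continuous commuting cost. For $m_1,m_2\in\cM$, let $\cC(m_1,m_2)$ be the minimum of $\int c\,d\pi$ over the plans $\pi$ with marginals $m_1,m_2$. We call $(\theta_1,\theta_2)\in C(\G)^2$ a \emph{Kantorovich pair} for $(m_1,m_2)$ if
\begin{equation}\label{eq:pair}
\begin{gathered}
\theta_1(x)=\min_y\{c(x,y)-\theta_2(y)\},\qquad \theta_2(y)=\min_x\{c(x,y)-\theta_1(x)\},\\
\int_\G\theta_1\,dm_1+\int_\G\theta_2\,dm_2=\cC(m_1,m_2),\qquad \int_\G\theta_1\,dx=0 .
\end{gathered}
\end{equation}
Such a pair exists by Kantorovich duality \cite[Chapter 1]{Sa}. Here $\theta_2$ is the wage and $-\theta_1$ is the revenue net of commuting.

\medskip\noindent\textbf{The Mean-Field Game-Optimal Transport System.}
Let $\partial_pH^\iota$ denote the subdifferential in $p$. The system (MFGOT) consists of the following conditions, for $\iota=1,2$.
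\begin{enumerate}
\item[(i)] \emph{Equations on the edges:}
\begin{gather*}
-\partial_t\phi_\iota-\mu^\iota\partial^2\phi_\iota+H^\iota(x,\partial\phi_\iota)=R^\iota[m_1(t),m_2(t)]+\theta_\iota,\\
\partial_tm_\iota-\mu^\iota\partial^2m_\iota-\partial(b_\iota m_\iota)=0,\qquad b_\iota\in\partial_pH^\iota(x,\partial\phi_\iota).
\end{gather*}
\item[(ii)] \emph{Transition conditions:} at $\nu_j$, the values $\phi_\iota|_{\G_\alpha}$ and $m_\iota|_{\G_\alpha}/\gamma^\iota_{j\alpha}$ do not depend on $\alpha\in\cA_j$, and
\[
\sum_{\alpha\in\cA_j}\gamma^\iota_{j\alpha}\mu^\iota_\alpha\partial_\alpha\phi_\iota=0,\qquad
\sum_{\alpha\in\cA_j}\big(\mu^\iota_\alpha\partial_\alpha m_\iota+n_{j\alpha}(b_\iota m_\iota)|_{\G_\alpha}\big)=0 .
\]
\item[(iii)] \emph{Initial-terminal conditions:} $m_\iota(0)=m_0^\iota$ and $\phi_\iota(T)=0$.
\item[(iv)] \emph{Labour market:} $(\theta_1(t),\theta_2(t))$ is a Kantorovich pair for $(m_1(t),m_2(t))$.
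\end{enumerate}
For Hamiltonians differentiable in $p$, this is the system of \cite{CFM}.

\section{Existence and Uniqueness}\label{sec:main}

We write $\|\cdot\|_r$ for the norm of $L^r(\G)$ and set $\cM_2=\cM\cap L^2(\G)$. Let $V$ be the space of continuous functions on $\G$ which are $H^1$ on each edge, and let
\begin{align*}
D^\iota&=\Big\{v\in V:\ v\text{ is $H^2$ on each edge, }\textstyle\sum_{\alpha\in\cA_j}\gamma^\iota_{j\alpha}\mu^\iota_\alpha\partial_\alpha v(\nu_j)=0\text{ for all }j\Big\},\\
W^\iota&=\big\{w:\ w\text{ is $H^1$ on each edge, }w|_{\G_\alpha}(\nu_j)/\gamma^\iota_{j\alpha}\text{ is independent of }\alpha\in\cA_j\text{ for all }j\big\},\\
\cH^\iota&=L^2(0,T;D^\iota)\cap H^1(0,T;L^2(\G))\subset C([0,T];V).
\end{align*}
Our assumptions are the following. The initial data and the commuting cost satisfy
\begin{equation}\label{hyp:data}
m_0^1,m_0^2\in\cM,\qquad c\in C(\G\times\G).
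\end{equation}
Each Hamiltonian $H=H^\iota$ is a function on $\G\times\R$ such that
\begin{equation}\label{hyp:H}
H\text{ is Borel, convex in $p$, and bounded on $\G\times[-r,r]$ for every $r>0$.}
\end{equation}
In particular $\partial_pH$ is bounded on bounded sets. The rents $R^\iota:\cM_2\times\cM_2\to L^2(\G)$ are continuous from the strong to the weak topology of $L^2$, and
\begin{equation}\label{hyp:R}
\|R^\iota[m_1,m_2]\|_q\le C_R,\qquad \|R^\iota[m_1,m_2]\|_2\le C_R(1+\|m_1\|_2+\|m_2\|_2).
\end{equation}
The second bound is redundant if $q\ge2$. The exponent $q$ satisfies
\begin{equation}\label{hyp:q}
4<q\le\infty,\qquad\text{or}\qquad 1<q\le4\ \text{ and }\ H^\iota(x,p)\le C_0(1+p^2),\quad\iota=1,2 .
\end{equation}

\begin{remark}
The hypotheses of \cite{CFM} imply \eqref{hyp:data}--\eqref{hyp:q} with $q=\infty$. To a bounded nonlocal rent one may add a local term $F^\iota(x,m_1(x),m_2(x))$, where $F^\iota$ is a Carath\'eodory function of any sign with $|F^\iota|\le C(1+m_1+m_2)^s$. Any $s<1/4$ is allowed for arbitrary Hamiltonians, and any $s<1$ for Hamiltonians of at most quadratic growth.
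\end{remark}

\begin{definition}\label{def:sol}
Two triples $(\phi_\iota,m_\iota,\theta_\iota)$, $\iota=1,2$, solve (MFGOT) if the following hold.
\begin{enumerate}
\item[(i)] $\phi_\iota\in\cH^\iota$, $\phi_\iota(T)=0$, and the Hamilton-Jacobi equation holds a.e.\ in $Q$.
\item[(ii)] $m_\iota\in C([0,T];\cM)\cap L^2(Q)$ and $m_\iota(0)=m_0^\iota$. For every $\tau>0$, $m_\iota\in L^2(\tau,T;W^\iota)$ and $\partial_tm_\iota\in L^2(\tau,T;V')$. There is $b_\iota\in L^\infty(Q)$, with $b_\iota\in\partial_pH^\iota(x,\partial\phi_\iota)$ a.e., such that
\begin{equation}\label{eq:FP}
\langle\partial_tm_\iota,v\rangle_{V',V}+\int_\G(\mu^\iota\partial m_\iota+b_\iota m_\iota)\,\partial v\,dx=0\qquad\text{for all $v\in V$ and a.e.\ $t$.}
\end{equation}
\item[(iii)] $\theta_\iota\in L^\infty(Q)$, and $(\theta_1(t),\theta_2(t))$ is a Kantorovich pair for $(m_1(t),m_2(t))$ for every $t$.
\end{enumerate}
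We identify solutions which agree for a.e.\ $t$.
\end{definition}

Under the hypotheses of \cite{CFM}, this is the notion of solution used there: the drift is automatically bounded, and one can take $\tau=0$ when $m_0^\iota\in L^2(\G)$ (Proposition \ref{prop:FP}).

For uniqueness we consider, with $\Lambda\ge0$, the condition
\begin{equation}\label{hyp:mon}
\sum_{\iota=1}^2\int_\G\big(R^\iota[m_1,m_2]-R^\iota[\bar m_1,\bar m_2]\big)(m_\iota-\bar m_\iota)\,dx\ge-\Lambda\sum_{\iota=1}^2\|m_\iota-\bar m_\iota\|_1^2
\end{equation}
for all $m_\iota,\bar m_\iota\in\cM_2$. We set $\mu_0=\min_{\iota,\alpha}\mu^\iota_\alpha$.

\begin{theo}\label{thm:main}
Assume \eqref{hyp:data}--\eqref{hyp:q}.
\begin{enumerate}
\item[(1)] The system (MFGOT) has a solution. There is a constant $P$ such that every solution satisfies
\begin{equation}\label{eq:reg}
|\partial\phi_\iota|\le P,\qquad|\phi_\iota(t,x)-\phi_\iota(s,x)|\le P|t-s|^{\frac23(1-\frac1q)} .
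\end{equation}
Moreover $m_\iota(t)>0$ a.e.\ in $\G$ for every $t>0$. The constant $P$ is independent of $m_0^1,m_0^2$. If $q>4$, it depends on the Hamiltonians only through $\sup_{\G\times[-1,1]}|H^\iota|$.
\item[(2)] All solutions have the same densities $(m_1,m_2)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $H^1,H^2$ are differentiable in $p$, and \eqref{hyp:mon} holds with $\Lambda=0$;
\item[(b)] \eqref{hyp:mon} holds with $\Lambda=0$, and is strict whenever $(m_1,m_2)\ne(\bar m_1,\bar m_2)$;
\item[(c)] $H^1,H^2$ are differentiable in $p$, the functions $\partial_pH^\iota(x,\cdot)$ are $C_H$-Lipschitz on $[-P,P]$, and \eqref{hyp:mon} holds with $4C_H\Lambda T<\mu_0$.
\end{enumerate}
\item[(3)] Two solutions with the same densities coincide in each of the following cases:
\begin{enumerate}
\item[(d)] the functions $c(\cdot,y)$, $y\in\G$, are equi-Lipschitz and differentiable in $\G\setminus\cV$;
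\item[(e)] at least one of $H^1,H^2$ is strictly convex in $p$.
\end{enumerate}
\end{enumerate}
In particular, the solution is unique if one of (a), (b), (c) and one of (d), (e) hold.
\end{theo}

\begin{proof}
\emph{Bounds.} Kantorovich pairs are bounded by $3\|c\|_\infty$, see Section \ref{app:OT}. So the right-hand side $f_\iota=R^\iota+\theta_\iota$ of any solution belongs to $L^2(Q)$ and satisfies
\[
\|f_\iota(t)\|_q\le M:=C_R+3\|c\|_\infty|\G|^{1/q}.
\]
Theorem \ref{thm:HJ}, with time reversed, gives \eqref{eq:reg} with some $P\ge1$. Proposition \ref{prop:FP} gives the positivity of $m_\iota$.

\medskip\noindent\emph{Existence.} Let $B$ bound $\partial_pH^1$ and $\partial_pH^2$ on $\G\times[-P,P]$. For $|b|\le B$, let $m_\iota[b]$ be the solution of \eqref{eq:FP} with drift $b$ and initial datum $m_0^\iota$. By Proposition \ref{prop:FP} and \eqref{hyp:R},
\begin{equation}\label{eq:Rbound}
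\big\|R^\iota\big[m_1[b_1](t),m_2[b_2](t)\big]\big\|_2\le Ct^{-1/4}
\end{equation}
with $C$ independent of $b_1,b_2$. Fix $M'\ge C(2\sqrt T)^{1/2}+3\|c\|_\infty(T|\G|)^{1/2}$, and let $X$ be the set of $(f,b)=(f_1,f_2,b_1,b_2)\in L^2(Q)^4$ such that
\[
\|f_\iota(t)\|_q\le M\ \text{ for a.e.\ }t,\qquad\|f_\iota\|_{L^2(Q)}\le M',\qquad|b_\iota|\le B .
\]
With the weak topology, $X$ is convex, compact and metrizable.

Given $(f,b)\in X$, set $m_\iota=m_\iota[b_\iota]$. Let $\phi_\iota$ be the solution of the Hamilton-Jacobi equation with right-hand side $f_\iota$ and $\phi_\iota(T)=0$. By Theorem \ref{thm:HJ} it exists, is unique, and satisfies $|\partial\phi_\iota|\le P$. Define $\cT(f,b)$ as the set of $(\tilde f,\tilde b)$ such that
\[
\tilde b_\iota\in\partial_pH^\iota(x,\partial\phi_\iota)\ \text{ a.e.},\qquad\tilde f_\iota=R^\iota[m_1,m_2]+\theta_\iota\ \text{ with }\ (\theta_1,\theta_2)\in\Theta(m_1,m_2).
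\]
Here $\Theta(m_1,m_2)$ is the nonempty convex set of Proposition \ref{prop:OT}. The map $t\mapsto R^\iota[m_1(t),m_2(t)]$ is weakly continuous on $(0,T]$, hence measurable. The right derivative of $H^\iota$ in $p$ provides one admissible $\tilde b_\iota$. Thus $\cT(f,b)$ is a nonempty convex subset of $X$.

We show that $\cT$ has closed graph. Let $(f^k,b^k)\to(f,b)$ and $(\tilde f^k,\tilde b^k)\to(\tilde f,\tilde b)$ in $X$, with $(\tilde f^k,\tilde b^k)\in\cT(f^k,b^k)$. The functions $H^\iota(x,\partial\phi^k_\iota)$ are uniformly bounded, so $\phi_\iota^k$ is bounded in $\cH^\iota$ by Proposition \ref{prop:solv}. By the Aubin-Lions lemma it is relatively compact in $L^2(0,T;V)$. Every limit point has gradient bounded by $P$ and solves the problem with right-hand side $f_\iota$. Hence $\partial\phi^k_\iota\to\partial\phi_\iota$ in $L^2(Q)$. For rational $p$ we can then pass to the weak limit in
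\[
H^\iota(x,p)\ge H^\iota(x,\partial\phi_\iota^k)+\tilde b_\iota^k\,(p-\partial\phi_\iota^k),
\]
which gives $\tilde b_\iota\in\partial_pH^\iota(x,\partial\phi_\iota)$ a.e.

By Proposition \ref{prop:FP}, $m^k_\iota\to m_\iota$ in $L^2(Q)$. Along a subsequence, $m^k_\iota(t)\to m_\iota(t)$ in $L^2(\G)$ for a.e.\ $t$. The continuity of $R^\iota$, \eqref{eq:Rbound} and dominated convergence give $R^\iota[m_1^k,m_2^k]\rightharpoonup R^\iota[m_1,m_2]$ in $L^2(Q)$. Therefore $\theta^k_\iota\rightharpoonup\theta_\iota:=\tilde f_\iota-R^\iota[m_1,m_2]$, and $(\theta_1,\theta_2)\in\Theta(m_1,m_2)$ by Proposition \ref{prop:OT}(ii). So the graph is closed.

The Kakutani-Fan-Glicksberg theorem \cite{Gl} states that a set-valued map from a nonempty compact convex subset of a Hausdorff locally convex space to itself, with closed graph and nonempty convex values, has a fixed point. At a fixed point of $\cT$, conditions (i) and (ii) of Definition \ref{def:sol} hold. The densities are positive, so Proposition \ref{prop:OT}(iii) gives condition (iii) for a.e.\ $t$. At the remaining times we replace $\theta(t)$ by any Kantorovich pair.

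\medskip\noindent\emph{Uniqueness of the densities.} Take two solutions, the second one marked by bars, with drifts $b_\iota,\bar b_\iota$ and right-hand sides $f_\iota,\bar f_\iota$. By convexity, the functions
\begin{align*}
E_\iota&=H^\iota(x,\partial\bar\phi_\iota)-H^\iota(x,\partial\phi_\iota)-b_\iota(\partial\bar\phi_\iota-\partial\phi_\iota),\\
\bar E_\iota&=H^\iota(x,\partial\phi_\iota)-H^\iota(x,\partial\bar\phi_\iota)-\bar b_\iota(\partial\phi_\iota-\partial\bar\phi_\iota)
\end{align*}
are nonnegative. We apply the duality formula \eqref{eq:dual} with $\psi=\phi_\iota-\bar\phi_\iota$ to $m_\iota$ and to $\bar m_\iota$, and subtract. This yields
\begin{equation}\label{eq:LL}
\int_Q(E_\iota m_\iota+\bar E_\iota\bar m_\iota)+\int_Q(f_\iota-\bar f_\iota)(m_\iota-\bar m_\iota)=0 .
\end{equation}
Each Kantorovich pair is optimal in the dual problem for its own marginals and admissible for the other marginals. Hence $\sum_\iota\int_\G(\theta_\iota-\bar\theta_\iota)(m_\iota-\bar m_\iota)\,dx\ge0$ for every $t>0$, and
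\begin{equation}\label{eq:LL2}
S:=\sum_\iota\int_Q(E_\iota m_\iota+\bar E_\iota\bar m_\iota)\le-\sum_\iota\int_Q\big(R^\iota[m_1,m_2]-R^\iota[\bar m_1,\bar m_2]\big)(m_\iota-\bar m_\iota).
\end{equation}
Since $S\ge0$, case (b) follows at once.

In case (a) we get $S=0$, so $E_\iota=0$ a.e., because $m_\iota>0$. Thus the line supporting $H^\iota(x,\cdot)$ at $\partial\phi_\iota$ with slope $b_\iota$ also supports it at $\partial\bar\phi_\iota$. Differentiability gives $b_\iota=\bar b_\iota$, and then $m_\iota=\bar m_\iota$ by Proposition \ref{prop:FP}.

In case (c) we have $E_\iota,\bar E_\iota\ge|b_\iota-\bar b_\iota|^2/(2C_H)$. For instance, if $p=\partial\phi_\iota<\bar p=\partial\bar\phi_\iota$, then
\[
E_\iota=\int_p^{\bar p}\big(\partial_pH^\iota(x,s)-b_\iota\big)\,ds\ge\int_p^{\bar p}\big(\bar b_\iota-b_\iota-C_H(\bar p-s)\big)^+ds=\frac{|b_\iota-\bar b_\iota|^2}{2C_H}.
\]
Set $\Delta=\sup_{t>0}\sum_\iota\|m_\iota(t)-\bar m_\iota(t)\|_1^2$. We average \eqref{eq:L1} with the inequality obtained by exchanging the two solutions, and then use \eqref{eq:LL2} and \eqref{hyp:mon}:
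\[
\Delta\le\frac2{\mu_0}\sum_\iota\int_Q|b_\iota-\bar b_\iota|^2(m_\iota+\bar m_\iota)\le\frac{4C_H}{\mu_0}S\le\frac{4C_H\Lambda T}{\mu_0}\Delta .
\]
Hence $\Delta=0$.

\medskip\noindent\emph{Uniqueness of wages and values.} Suppose that $m_\iota=\bar m_\iota$ for $\iota=1,2$. In case (d), Proposition \ref{prop:OTuniq} gives $\theta_\iota(t)=\bar\theta_\iota(t)$ for every $t>0$.

In case (e), let $H^\iota$ be strictly convex. By \eqref{eq:LL} we have $E_\iota=0$ a.e., so $\partial\phi_\iota=\partial\bar\phi_\iota$. As $\G$ is connected, $\phi_\iota-\bar\phi_\iota$ depends only on $t$. Subtracting the two equations, we see that $\theta_\iota-\bar\theta_\iota=-\partial_t(\phi_\iota-\bar\phi_\iota)$ depends only on $t$ as well. By the first line of \eqref{eq:pair}, the potentials of the other population differ by the opposite function of $t$. The normalization in \eqref{eq:pair} forces this function to vanish.

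In both cases $f_\iota=\bar f_\iota$ for $\iota=1,2$, and Theorem \ref{thm:HJ} gives $\phi_\iota=\bar\phi_\iota$.
\end{proof}

\begin{remark}
Theorem 3.1 of \cite{CFM} follows from (1), (a) and (d); Proposition \ref{prop:OTuniq} also applies at $t=0$ in that setting. The additional requirement of \cite{CFM}, that equality in the monotonicity condition forces the rents to coincide, is not needed.

Condition \eqref{hyp:mon} holds for some $\Lambda$ whenever the rents are Lipschitz from $L^1\times L^1$ to $L^\infty$, in particular for all the rents allowed in \cite{CFM}. The constant $P$ stays bounded as $T\to0$, so (c) then gives uniqueness for short horizons. No continuity of the wages with respect to the densities is used.

The simulations of \cite[Section 4]{CFM} have quadratic Hamiltonians, continuous commuting costs and rents that are Lipschitz functions of the masses of balls. For these data we obtain existence for every $T$ and uniqueness for small $T$.
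\end{remark}

\section{The Gradient Estimate for the Hamilton-Jacobi Equation}\label{sec:HJ}

We fix a population, drop the index $\iota$ and reverse time. A \emph{solution} of
\begin{equation}\label{eq:HJ}
\partial_tu-\mu\partial^2u+H(x,\partial u)=f\ \text{ in }Q,\qquad u(0)=0,
\end{equation}
is a function $u\in\cH$ which satisfies \eqref{eq:HJ} a.e.\ and for which $\partial_pH(x,\partial u)$ has a bounded measurable selection. The last condition is automatic if $\partial u$ is bounded, or if $H$ is \emph{Lipschitz}, by which we mean globally Lipschitz in $p$, uniformly in $x$. We write
\[
[u]_\beta=\sup_{x,\ t\ne s}\frac{|u(t,x)-u(s,x)|}{|t-s|^\beta},\qquad a=1-\frac1q,\qquad\sigma=\frac{2a}3 .
\]

\begin{theo}\label{thm:HJ}
Let $H$ satisfy \eqref{hyp:H}, let $1<q\le\infty$, and let $f\in L^2(Q)$ with $\|f(t)\|_q\le M$ for a.e.\ $t$. If $q\le4$, assume also that $H\le C_0(1+p^2)$. Then \eqref{eq:HJ} has a unique solution, and
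\[
\|\partial u\|_{L^\infty(Q)}+[u]_\sigma\le P .
\]
The constant $P$ depends only on $\G,\mu,\gamma,q$, on upper bounds for $M$, $T$ and $\sup_{\G\times[-1,1]}|H|$, and on $C_0$ if $q\le4$.
\end{theo}

Constants denoted by $C$ in this section have the same dependence. We use the weight $\varrho$, the scalar product $\ip\cdot\cdot$, the form $\cE$ and the self-adjoint operator $A=\mu\partial^2+\mu\varrho^{-1}(\partial\varrho)\partial$ of Section \ref{app:heat}. Set
\[
G(x,p)=H(x,p)-H(x,0)+\mu\varrho^{-1}(\partial\varrho)\,p,
\]
replace $f$ by $f-H(\cdot,0)$, and enlarge $M$ accordingly. The equation becomes
\begin{equation}\label{eq:HJG}
\partial_tu-Au+G(x,\partial u)=f .
\end{equation}
Let $K=\sup_{\G\times[-1,1]}|G|$. Since $G$ is convex in $p$ and $G(x,0)=0$, we have
\begin{equation}\label{eq:Glow}
G(x,p)\ge-K|p|\qquad\text{for all }p\in\R.
\end{equation}
We begin with the regularity in time, which needs no growth condition for any $q>1$.

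\begin{prop}\label{prop:time}
Let $H$ be Lipschitz and satisfy \eqref{hyp:H}, let $f$ be as above, and let $u$ solve \eqref{eq:HJ}. Then $\|u\|_{L^\infty(Q)}+[u]_\sigma\le C$. In particular, the bound does not depend on the Lipschitz constant of $H$.
\end{prop}

\begin{proof}
Extend $u$ and $f$ by zero to $t<0$. Then \eqref{eq:HJG} holds for all $t<T$. Let $B$ be the Lipschitz constant of $G$ in $p$; it will only be used qualitatively, in the comparison principle \eqref{eq:comp}.

\smallskip\noindent\emph{Step 1: barriers.} Let $F\ge0$ be square integrable on $[t_1,t_1+2\delta]\times\G$, with $\delta$ small and $\|F(t)\|_q\le2M+K|\G|^{1/q}$. There is $w$ on this set such that
\begin{equation}\label{eq:w}
\partial_tw-Aw\ge F,\qquad w(t_1)=0,\qquad0\le w\le C\delta^{(1+a)/2},\qquad|\partial w|\le C\delta^{a/2}.
\end{equation}
For $q<\infty$ this is Proposition \ref{prop:duh}, and for $q=\infty$ we take $w=(2M+K)(t-t_1)$.

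Given also $x_0\in\G$, let $Z$ be as in Proposition \ref{prop:point}, and put $\zeta(t)=C_1\delta^{a/2}Z(t-t_1)-w(t)$. If the constant $C_1$ is large enough, then
\begin{equation}\label{eq:zeta1}
\zeta(t_1)=0,\qquad\zeta(t_1+2\delta,x_0)>0,\qquad|\partial\zeta|\le\eps,\qquad\zeta\le\kappa\delta^2,
\end{equation}
where
\begin{equation}\label{eq:epskappa}
\eps:=C_2\delta^{a/2},\qquad\kappa:=C_2\delta^{(a-3)/2}.
\end{equation}
The constants $C_1,C_2$ do not depend on $\delta,t_1,x_0,F$. For $0\le\xi\in V$ and a.e.\ $t$,
\begin{equation}\label{eq:zeta2}
\ip{\partial_t\zeta}\xi+\cE(\zeta,\xi)\le-\ip F\xi+C_1\delta^{a/2}\,\mathbf 1_{(t_1,t_1+\delta)}(t)\,\xi(x_0).
\end{equation}

\smallskip\noindent\emph{Step 2: preliminary bounds.} Take $F=|f|+K$ in \eqref{eq:w}, with a fixed $\delta$ so small that $|\partial w|\le1$. Then $\|u(t_1)\|_\infty+w$ is a supersolution of \eqref{eq:HJG} and its opposite is a subsolution. Comparison on finitely many consecutive time intervals gives $U:=\|u\|_{L^\infty(Q)}\le C$. Next, set
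\[
g(h)=\sup\{|u(t,x)-u(s,x)|:\ x\in\G,\ s,t\le T,\ |t-s|\le h\},\qquad N=\sup_{h>0}h^{-\sigma}g(h).
\]
Since $u\in C([0,T];V)$, we have $G(x,\partial u)\in L^\infty(0,T;L^2(\G))$. We apply Proposition \ref{prop:duh} separately to this term and to $f$ (with exponent $2$ if $q=\infty$). As $\sigma\le\min\{3/4,(1+a)/2\}$, we find
\begin{equation}\label{eq:finite}
N<\infty,\qquad\|\partial u\|_{L^\infty(Q)}<\infty .
\end{equation}

\smallskip\noindent\emph{Step 3: doubling the time variable.} Let $\delta=h^{4/3}$, with $h$ so small that Step 1 applies, $2\delta<h$ and $\eps<1$. For $0\le r\le2h$ define
\[
\omega(r)=g(2\delta)+\eps U+\frac{g(2h)}{2h-2\delta}\,r+\kappa\,r(2h-r).
\]
We claim that
\begin{equation}\label{eq:claim}
\Psi(s,t,x):=(1-\eps)u(s,x)-u(t,x)-\omega(|t-s|)\le0
\end{equation}
for all $x\in\G$ and $s,t\le T$ with $|t-s|\le2h$. This is clear if $|t-s|\le2\delta$, if $|t-s|\ge2h-2\delta$, or if $s,t\le0$. So, if the claim fails, $\Psi$ attains a positive maximum $\Psi_0$ at a point $(s_0,t_0,x_0)$ with $r_0:=|t_0-s_0|\in(2\delta,2h-2\delta)$.

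Let $d=s_0-t_0$ and $t_1=t_0-2\delta$, and write $u^d(t)=u(t+d)$, $f^d(t)=f(t+d)$. On $[t_1,t_0]\times\G$ consider
\[
z(t,x)=\Psi_0-\Psi(t+d,t,x)=u-(1-\eps)u^d+\text{const}.
\]
Then $z\ge0$ and $z(t_0,x_0)=0$. For $0\le\tau\le2\delta$ we have $r_0\pm\tau\in(0,2h)$ and $\omega(r_0+\tau)+\omega(r_0-\tau)=2\omega(r_0)-2\kappa\tau^2$. Pairing the four values of $u$ in the two possible ways gives
\[
\Psi_0+\Psi(s_0-\tau,t_0-\tau,x_0)=\Psi(s_0,t_0-\tau,x_0)+\Psi(s_0-\tau,t_0,x_0)-2\kappa\tau^2\le2\Psi_0-2\kappa\tau^2 .
\]
Thus $z(t_0-\tau,x_0)\ge2\kappa\tau^2$. In particular,
\begin{equation}\label{eq:zlow}
z(t,x_0)\ge2\kappa\delta^2\qquad\text{for }t_1\le t\le t_1+\delta .
\end{equation}

Let $\zeta$ be the barrier of Step 1 for $t_1$, $x_0$ and $F=|f|+|f^d|+K$, and set $y=\zeta-z$. We have
\[
\partial u+\partial y=(1-\eps)\,\partial u^d+\eps\,\frac{\partial\zeta}\eps,\qquad\Big|\frac{\partial\zeta}\eps\Big|\le1 .
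\]
By convexity, $G(x,\partial u+\partial y)\le(1-\eps)G(x,\partial u^d)+K$. Hence
\begin{align*}
\partial_tz-Az&=f-(1-\eps)f^d-G(x,\partial u)+(1-\eps)G(x,\partial u^d)\\
&\ge-F+G(x,\partial u+\partial y)-G(x,\partial u)\ \ge\ -F-B|\partial y| .
\end{align*}
We test this inequality and \eqref{eq:zeta2} with $\xi=y^+(t)$. By \eqref{eq:zeta1} and \eqref{eq:zlow}, $y^+(t,x_0)=0$ for $t\le t_1+\delta$, so the point source does not contribute. We obtain
\[
\ip{\partial_ty}{y^+}+\cE(y,y^+)\le B\ip{|\partial y|}{y^+}\qquad\text{for a.e.\ }t\in(t_1,t_0).
\]
Since $y(t_1)=-z(t_1)\le0$, \eqref{eq:comp} gives $y\le0$. But $y$ is continuous and $y(t_0,x_0)=\zeta(t_0,x_0)>0$. This contradiction proves \eqref{eq:claim}.

\smallskip\noindent\emph{Step 4: conclusion.} Using \eqref{eq:claim} for $|t-s|\le h$, we get
\[
g(h)\le g(2\delta)+\frac h{2h-2\delta}\,g(2h)+2\eps U+\kappa h^2 .
\]
By \eqref{eq:epskappa} and the choice $\delta=h^{4/3}$, we have $\eps=\kappa h^2=C_2h^\sigma$. Therefore
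\[
h^{-\sigma}g(h)\le\Big((2h^{1/3})^\sigma+\frac{2^{\sigma-1}}{1-h^{1/3}}\Big)N+C .
\]
As $h\to0$, the bracket tends to $2^{\sigma-1}<4/5$. So it is at most $9/10$ for $h\le h_0$, where $h_0>0$ has the same dependence as $C$. For $h>h_0$ we have $h^{-\sigma}g(h)\le2Uh_0^{-\sigma}$. Hence $N\le\frac9{10}N+C$, and \eqref{eq:finite} gives $N\le10C$.
\end{proof}

The next result turns regularity in time into a gradient bound. Only a one-sided inequality is needed.

\begin{prop}\label{prop:space}
Let $1/2<\beta<1$, and let $v\in\cH$ satisfy $v(0)=0$, $N:=[v]_\beta<\infty$ and
\[
\partial_tv-\mu\partial^2v\le K_1(1+|\partial v|)\quad\text{a.e.\ in }Q .
\]
Then $|\partial v|\le C'(1+N)$, where $C'$ depends only on $\G,\mu,\gamma,T,\beta,K_1$.
\end{prop}

\begin{proof}
Fix $t_0\in(0,T]$, an edge $\G_\alpha$, a point $x_0\in\G_\alpha$ and an endpoint $\nu\ne x_0$ of $\G_\alpha$. Parametrize the segment $\Sigma=[x_0,\nu]$ by the distance $r$ from $x_0$ along the edge. For $0\le t\le t_0$ and $0<r\le\ell_\alpha$, the function $\Phi_0=(t_0-t+r^2)^\beta$ satisfies
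\[
1+|\partial_t\Phi_0|+|\partial_r\Phi_0|+|\partial_r^2\Phi_0|\le C'r^{2\beta-2}.
\]
Given $\lambda\ge0$, let $\chi$ solve
\[
-\mu_\alpha\chi''-K_1\chi'=C_3(1+N)\,r^{2\beta-2},\qquad\chi(0)=0,\quad\chi'(\ell_\alpha)=\lambda .
\]
Since $2\beta-2>-1$, the right-hand side is integrable, and $\lambda\le\chi'\le C'(1+N+\lambda)$. For a large constant $C_3$, independent of $N$ and $\lambda$, the function $\Phi=N\Phi_0+\chi$ satisfies
\[
\partial_t\Phi-\mu_\alpha\partial_r^2\Phi\ge K_1(1+|\partial_r\Phi|),\qquad\partial_r\Phi\ge\lambda\qquad\text{for }r>0 .
\]
For $\eta>0$ let $y=v-v(t_0,x_0)-\Phi-\eta$ on $[0,t_0]\times\Sigma$. Then $\partial_ty-\mu_\alpha\partial_r^2y\le K_1|\partial_ry|$. By the definition of $N$ and because $v(0)=0$, we have $y\le-\eta$ for $r=0$ and for $t=0$. In particular $y^+$ vanishes near $r=0$. Suppose that
\begin{equation}\label{eq:alt}
\text{for a.e.\ $t\in(0,t_0)$,}\qquad y(t,\nu)\le0\quad\text{or}\quad\partial_\alpha v(t,\nu)\le\lambda .
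\end{equation}
Multiply the inequality for $y$ by $y^+$ and integrate over $\Sigma$. The boundary term $\mu_\alpha y^+\partial_ry$ at $\nu$ is nonpositive, so Gronwall's lemma gives $y\le0$. Letting $\eta\to0$ and using $2\beta>1$, we obtain
\begin{equation}\label{eq:oneside}
v(t_0,x)-v(t_0,x_0)\le C'(1+N+\lambda)\,r\qquad\text{on }\Sigma .
\end{equation}

We use this twice. First let $x_0$ be a vertex and $\lambda=2NT^\beta/\ell_\alpha$. Since $|v|\le NT^\beta$, the first alternative in \eqref{eq:alt} holds. By \eqref{eq:oneside}, all the outward derivatives of $v(t)$ at all the vertices are at least $-C'(1+N)$, for a.e.\ $t$. The Kirchhoff condition has positive coefficients, so they are also at most $C_4(1+N)$ for some constant $C_4$.

Now let $x_0$ be arbitrary and $\lambda=C_4(1+N)$. The second alternative in \eqref{eq:alt} holds. Thus \eqref{eq:oneside} is valid for every ordered pair of points of the same edge, which proves the statement.
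\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:HJ}]
Assume first that $H$ is Lipschitz. Proposition \ref{prop:solv} gives a unique solution, and $[u]_\sigma\le C$ by Proposition \ref{prop:time}. To bound the gradient we may assume $q<\infty$, replacing $q=\infty$ by $q=5$.

Let $w=\int_0^te^{(t-s)A}f(s)\,ds$ and $v=u-w$. By Proposition \ref{prop:duh}, $|\partial w|\le C$ and $[v]_\sigma\le C$. By \eqref{eq:Glow},
\[
\partial_tv-Av=-G(x,\partial u)\le K|\partial v|+C .
\]
So $v$ satisfies the inequality of Proposition \ref{prop:space} with $K_1=C$. If $q>4$, then $\sigma>1/2$, and that proposition gives $|\partial u|\le C$.

If $q\le4$, let $P_0=1+\|\partial u\|_{L^\infty(Q)}$, which is finite by \eqref{eq:finite}. Then $|G(x,\partial u)|\le CP_0^2$, and Proposition \ref{prop:duh} with exponent $1/\sigma$ gives $[v]_{1-\sigma/2}\le CP_0^2$. Choose $\vartheta<1/2$ so close to $1/2$ that $\beta=(1-\vartheta)\sigma+\vartheta(1-\sigma/2)>1/2$. Then
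\[
[v]_\beta\le[v]_\sigma^{1-\vartheta}[v]_{1-\sigma/2}^{\vartheta}\le CP_0^{2\vartheta}.
\]
Proposition \ref{prop:space} yields $P_0\le CP_0^{2\vartheta}$, hence $P_0\le C$.

For a general $H$, set $H_n(x,p)=\inf_{p'\in\mathbb Q}\{H(x,p')+n|p-p'|\}$. For large $n$ this is a finite Borel function, convex and $n$-Lipschitz in $p$. It satisfies $H_n\le H$, with equality at every $(x,p)$ such that $\partial_pH(x,p)$ meets $[-n,n]$. In particular $H_n=H$ on any given bounded set once $n$ is large.

The solutions $u_n$ corresponding to $H_n$ therefore satisfy the estimate with one constant $P$, and $u_n$ solves \eqref{eq:HJ} for large $n$. Conversely, every solution of \eqref{eq:HJ} solves the equation with $H_n$ for all large $n$, so it equals $u_n$. Finally, the constant for a given horizon serves for all shorter ones, since $f$ can be extended by zero.
\end{proof}

\section{Examples}\label{sec:ex}

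\subsection{Convexity Is Needed for Existence}

We reproduce at a vertex the boundary gradient blow-up studied in \cite{So}. Let $\G=[-1,0]\cup[0,1]$, with $\mu^\iota=1$ and equal Kirchhoff coefficients at $0$. Take
\[
c=0,\qquad H^\iota(x,p)=-\sgn(x)|p|^3,\qquad R^\iota=M\sgn(x),\quad M\ge6 .
\]
All our assumptions hold, except that $H^\iota$ is concave on one edge. Suppose that there is a solution with bounded drift $b_\iota=\partial_pH^\iota(x,\partial\phi_\iota)$. Then $\theta_\iota=0$, and $u(t)=\phi_1(T-t)$ has bounded gradient and solves
\[
\partial_tu-\partial^2u=\sgn(x)(|\partial u|^3+M).
\]
The function $-u(t,-x)$ solves the same problem. By Proposition \ref{prop:solv}, applied to a truncation of $H^1$, $u$ is odd. So $u(t,0)=0$.

Let $Y=\int_0^1xu\,dx$ and $J=\int_0^1x|\partial u|^3dx$. H\"older's inequality gives $|u|\le(4J)^{1/3}\le(J+4)/3$, and in particular $|Y|^3\le J/2$. Since $\partial u(t,1)=0$,
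\[
Y'=-u(t,1)+J+\frac M2\ge|Y|^3+\frac M4,\qquad Y(0)=0 .
\]
Hence $T\le\int_0^\infty(s^3+M/4)^{-1}ds$. For any given $T$ this fails when $M$ is large, and then no such solution exists.

\subsection{The Conditions for Uniqueness}

Let $R^\iota=0$, so that \eqref{hyp:mon} holds with $\Lambda=0$. If $H^\iota=|p|$ and $c=0$, then $\phi_\iota=\theta_\iota=0$ and every drift with $|b_\iota|\le1$ gives a solution. On a single edge with uniform initial data, the drifts $0$ and $1$ give different densities. So differentiability cannot be dropped from (a), nor strictness from (b).

Next let $c=d_\G$, and let the two populations have the same coefficients and initial data. If $H^\iota=0$, then $m_1=m_2$, and every $1$-Lipschitz function $\theta$ with zero mean gives a solution with $(\theta_1,\theta_2)=(\theta,-\theta)$. So part (3) fails without (d) or (e). If instead $H^\iota=p^2/2$, the same densities solve the system with $\phi_\iota=\theta_\iota=0$. By (a) and (e) this is the only solution, although the transport problem has infinitely many Kantorovich pairs at every time.

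\subsection{The Exponent 2/3 Is Optimal}

Let $\G=[0,3]$, $\mu=1$, $T=2$ and $H(p)=\lambda(p-1)^+$ with $\lambda\ge4$. All these Hamiltonians vanish on $[-1,1]$. Fix smooth functions such that:
\begin{itemize}
\item $0\le U'\le1$, $U'=1$ on $[1/2,2]$ and $U'(0)=U'(3)=0$;
\item $0\le\beta\le1$, $\beta(0)=0$ and $\beta=1$ on $[1/2,2]$;
\item $\eta\ge0$ is supported in $[-1/2,1/2]$ and $\eta(0)=1$;
\item $\chi$ is nondecreasing, $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$.
\end{itemize}
Set
\[
u=\beta(t)U(x)+z,\qquad z=\lambda^{-1}\,\eta\big(\lambda(t-1)\big)\,\chi\big(\lambda^{1/2}(x-\tfrac32-\lambda(t-1))\big).
\]
We have $\partial z\ge0$, and $\beta U'=1$ wherever $\partial z>0$. Hence $H(\partial u)=\lambda\,\partial z$, and $u$ solves \eqref{eq:HJ} with
\[
f=\beta'U-\beta U''+\eta'\chi-\eta\chi'',
\]
which is bounded uniformly in $\lambda$. For $h=\lambda^{-3/2}$ we find $u(1,\frac32)-u(1+h,\frac32)=\lambda^{-1}=h^{2/3}$. Thus Theorem \ref{thm:HJ} with $q=\infty$ is false for every exponent larger than $2/3$.

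\section{Conclusions}

On a network, convexity of the Hamiltonian is enough to keep the optimal velocities bounded, however cheap fast relocation is and however irregularly wages vary in time. This gives equilibria for the model of \cite{CFM} with general mobility costs, with nonsmooth commuting costs such as the geodesic distance, and with populations initially concentrated at a few points.

Two questions remain. We do not know the smallest $q$ for which the gradient bound holds for all convex Hamiltonians. Also, Theorem \ref{thm:main} does not cover local rents of linear or faster growth. Linear growth is allowed in \cite{ADLT2}, for one population with a Lipschitz Hamiltonian.

\appendix
\section{Appendix}\label{app}

The results below adapt standard arguments to networks. In the first two subsections we omit the index $\iota$.

\subsection{Results for the Heat Equation}\label{app:heat}

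As in \cite{ADLT2}, we use a weight $\varrho>0$ which is affine on each edge, with $\varrho|_{\G_\alpha}(\nu_j)=\gamma_{j\alpha}$. Then $W=\varrho V$. Set
\[
\ip uv=\int_\G uv\varrho\,dx,\qquad\cE(u,v)=\int_\G\mu\varrho\,\partial u\,\partial v\,dx .
\]
The Dirichlet form $\cE$ on $V$ defines a nonpositive self-adjoint operator on $L^2(\varrho\,dx)$. Integration by parts shows that it is $Av=\varrho^{-1}\partial(\mu\varrho\,\partial v)$, with domain $D$. The semigroup $e^{tA}$ is symmetric and preserves positivity and constants. We use the one-dimensional inequality
\begin{equation}\label{eq:agmon}
\|v\|_\infty^2\le C\|v\|_2\|v\|_V .
\end{equation}
Young's inequality and Gronwall's lemma give a comparison principle: if $y\in L^2(t_1,t_2;V)\cap H^1(t_1,t_2;L^2(\G))$ and $y(t_1)\le0$, then, for any constant $B$,
\begin{equation}\label{eq:comp}
\ip{\partial_ty}{y^+}+\cE(y,y^+)\le B\ip{|\partial y|}{y^+}\ \text{ for a.e.\ }t\qquad\Longrightarrow\qquad y\le0 .
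\end{equation}

\begin{prop}\label{prop:solv}
Let $G(t,x,p)$ be measurable and $B$-Lipschitz in $p$, with $G(\cdot,\cdot,0)\in L^2(Q)$, and let $u_0\in V$. There is a unique $u\in\cH$ with $\partial_tu-Au+G(t,x,\partial u)=0$ and $u(0)=u_0$. Moreover
\[
\|u\|_\cH\le C_B\big(\|u_0\|_V+\|G(\cdot,\cdot,0)\|_{L^2(Q)}\big).
\]
The same holds with $\mu\partial^2$ in place of $A$.
\end{prop}

\begin{proof}
If $G$ does not depend on $p$, this is the $L^2$ maximal regularity of a self-adjoint operator. Testing with $-Au$ gives $\sup_{t\le\tau}\|\partial u(t)\|_2\le C\|G\|_{L^2((0,\tau)\times\G)}$ when $u_0=0$. So the map sending $\partial v$ to the gradient of the solution with the term $G(t,x,\partial v)$ has Lipschitz constant $CB\sqrt\tau$ in $L^2((0,\tau)\times\G)$. It is a contraction for small $\tau$, and we iterate in time. Finally, $A-\mu\partial^2$ can be included in $G$.
\end{proof}

\begin{prop}\label{prop:duh}
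Let $1<q<\infty$, $a=1-1/q$, and let $F\in L^2(Q)$ with $\|F(t)\|_q\le M$. Then $w(t)=\int_0^te^{(t-s)A}F(s)\,ds$ satisfies
\[
\|w(t)-w(s)\|_\infty\le CM|t-s|^{(1+a)/2},\qquad\|\partial w(t)\|_\infty\le CMt^{a/2}.
\]
\end{prop}

\begin{proof}
Let $0<t\le T$. By \eqref{eq:agmon} and the spectral theorem, $\|e^{tA}\|_{L^2\to L^\infty}\le Ct^{-1/4}$. Duality and interpolation give $\|e^{tA}\|_{L^q\to L^\infty}\le Ct^{-1/(2q)}$. By Stein's theorem \cite[Chapter III, Theorem 1]{St}, a symmetric Markov semigroup is bounded analytic on $L^q$ for $1<q<\infty$. Thus $\|Ae^{tA}\|_{L^q\to L^q}\le C/t$, and so $\|Ae^{tA}\|_{L^q\to L^\infty}\le Ct^{-1-1/(2q)}$.

Every interval of length $r$ in an edge contains a point where $|\partial v|\le2\|v\|_\infty/r$, and $\partial(\mu\varrho\,\partial v)=\varrho Av$. Hence $\|\partial v\|_\infty\le C(t^{-1/2}\|v\|_\infty+t^{1/2}\|Av\|_\infty)$. It follows that
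\[
\|\partial e^{tA}\|_{L^q\to L^\infty}\le Ct^{-\frac12-\frac1{2q}},\qquad\|e^{(t+h)A}-e^{tA}\|_{L^q\to L^\infty}\le Ct^{-\frac1{2q}}\min\{1,h/t\}.
\]
Integration in time gives the statement.
\end{proof}

\begin{prop}\label{prop:point}
There are $\delta_0,C>0$, depending only on $\G,\mu,\gamma$, with the following property. For $x_0\in\G$ and $0<\delta\le\delta_0$ there is $Z\in C([0,2\delta];V)\cap H^1(0,2\delta;L^2(\G))$ such that $Z(0)=0$,
\[
\ip{\partial_tZ}\xi+\cE(Z,\xi)=\mathbf 1_{(0,\delta)}(t)\,\xi(x_0)\qquad\text{for all $\xi\in V$ and a.e.\ $t$,}
\]
and
\[
0\le Z\le C\sqrt\delta,\qquad|\partial Z|\le C,\qquad Z(2\delta,x_0)\ge\sqrt\delta/C .
\]
\end{prop}

\begin{proof}
Define $k_t\in L^2(\G)$ by $\ip{k_t}\xi=(e^{tA}\xi)(x_0)$. Then $k_t\ge0$, $\ip{k_t}1=1$ and $k_{t+s}=e^{sA}k_t$. For $t\le1$, the bound $\|e^{tA}\|_{L^2\to L^\infty}\le Ct^{-1/4}$ and the spectral theorem give
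\[
\|k_t\|_2\le Ct^{-1/4},\qquad\|k_t\|_\infty\le Ct^{-1/2},\qquad\|k_t\|_V\le Ct^{-3/4}.
\]
For a lower bound, let $\chi=(1-d_\G(x_0,\cdot)/r)^+$ with $r$ small, so that $\|\chi\|_2^2\le Cr$ and $\|\chi\|_V^2\le C/r$. By \eqref{eq:agmon} and the spectral theorem,
\[
\|e^{tA}\chi-\chi\|_\infty^2\le C\sqrt t\,\|\chi\|_V^2\le\frac14
\]
if $r$ is a large fixed multiple of $\sqrt t$. Then $\ip{k_t}\chi\ge1/2$. By the Cauchy-Schwarz inequality, $k_{2t}(x_0)=\ip{k_t}{k_t}\ge t^{-1/2}/C$ for small $t$.

Let $Z_0(t)=\int_0^tk_s\,ds$ for $t>0$, and $Z_0(t)=0$ for $t\le0$. For $\xi\in V$ we have $\cE(k_s,\xi)=-\frac d{ds}(e^{sA}\xi)(x_0)$, and $e^{sA}\xi\to\xi$ in $V$ as $s\to0$. Therefore
\[
\ip{k_t}\xi+\cE(Z_0(t),\xi)=\xi(x_0),\qquad t>0 .
\]
In particular $|\cE(Z_0(t),\xi)|\le2\|\xi\|_\infty$, so $\mu\varrho\,\partial Z_0(t)$ has total variation at most $2$ on each open edge. Since $Z_0$ is bounded for $t\le1$, this gives $|\partial Z_0|\le C$. The function $Z(t)=Z_0(t)-Z_0(t-\delta)$ has all the required properties.
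\end{proof}

\subsection{Results for the Fokker-Planck Equation}

Given $b\in L^\infty(Q)$ and $m_0\in\cM$, a solution of \eqref{eq:FP} is understood to have the regularity of Definition \ref{def:sol}(ii) and the initial value $m_0$. Part (ii) below uses the arguments of Nash \cite{Na}.

\begin{prop}\label{prop:FP}
Let $|b|\le B$ and $m_0\in\cM$. Then \eqref{eq:FP} has a unique solution $m=m[b]$, and $m\in C((0,T];L^2(\G))$. If $m_0\in\cM_2$, its regularity holds up to $t=0$. Moreover:
\begin{enumerate}
\item[(i)] for $\psi\in\cH$ and $t\in(0,T]$,
\begin{equation}\label{eq:dual}
\int_\G\psi(t)m(t)\,dx-\int_\G\psi(0)\,dm_0=\int_0^t\!\!\int_\G(\partial_t\psi+\mu\partial^2\psi-b\,\partial\psi)\,m ;
\end{equation}
\item[(ii)] for every $t>0$, $m(t)>0$ a.e.\ and $\|m(t)\|_2\le Ct^{-1/4}$, with $C$ depending only on $\G,\mu,\gamma,T,B$;
\item[(iii)] if $|b^k|\le B$ and $b^k\rightharpoonup b$ in $L^2(Q)$, then $m[b^k]\to m[b]$ in $L^2(Q)$;
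\item[(iv)] if $\bar m=m[\bar b]$, then for every $t>0$
\begin{equation}\label{eq:L1}
\|m(t)-\bar m(t)\|_1^2\le4\int_Q\mu^{-1}|b-\bar b|^2\,\bar m .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Write $m=\varrho n$ and $\tilde b=b+\mu\varrho^{-1}\partial\varrho$. Then \eqref{eq:FP} reads
\begin{equation}\label{eq:n}
\frac d{dt}\ip nv+\cE(n,v)+\ip{\tilde bn}{\partial v}=0,\qquad v\in V .
\end{equation}
This is a variational parabolic equation for the triple $V\subset L^2(\varrho\,dx)\subset V'$. In particular $n\in C((0,T];L^2(\G))$. We first prove (i) and (ii) for any solution.

For $m\in W$ and $\psi\in D$ the vertex terms cancel, so $\int_\G\mu\,\partial m\,\partial\psi=-\int_\G\mu m\,\partial^2\psi$. This gives the analogue of \eqref{eq:dual} between the times $\tau>0$ and $t$. We let $\tau\to0$, using $m\in L^2(Q)\cap C([0,T];\cM)$ and the continuity of $\psi$, and obtain (i). By Proposition \ref{prop:solv}, every element of $L^2(Q)$ has the form $\partial_t\psi+\mu\partial^2\psi-b\,\partial\psi$ with $\psi\in\cH$ and $\psi(T)=0$. Hence (i) implies uniqueness.

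Since $m(t)$ has mass one, \eqref{eq:agmon} gives $\|n\|_2^3\le C\|n\|_V$. Taking $v=n$, we find that $Y=\ip nn$ satisfies
\begin{equation}\label{eq:energy}
Y'+C^{-1}\|n\|_V^2\le CY .
\end{equation}
So $Y'\le CY-Y^3/C$ on $(0,T]$, which implies $Y\le Ct^{-1/2}$.

For positivity, let $0<\eta\le1$, $l=\log(n+\eta)$ and $Y_\eta=-\ip l1$. The choice $v=1/(n+\eta)$ gives $Y_\eta'\le C-\|\partial l\|_2^2/C$. For a.e.\ $t$, the function $n(t)$ is continuous on the connected set $\G$, so it takes its mean value $1/\ip11$. Hence $|Y_\eta|\le C(1+\|\partial l\|_2)$ and $Y_\eta'\le C-Y_\eta^2/C$. It follows that $Y_\eta(t)\le C/t$, uniformly in $\eta$. By monotone convergence $\log n(t)$ is integrable, and (ii) is proved.

If $m_0\in\mathcal M_2$, the theorem of J.-L.~Lions for bounded forms satisfying a G\aa rding inequality \cite[Theorem 10.9]{Br} gives a solution $n\in L^2(0,T;V)\cap H^1(0,T;V')$ of \eqref{eq:n}. Testing with $n^-$ and with $1$ shows that $m(t)\in\cM$.

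Now consider solutions $m^k$ with drifts $b^k\rightharpoonup b$, $|b^k|\le B$, and initial data $m_0^k\to m_0$ in $\cM$. By (ii) and \eqref{eq:energy}, $n^k$ is bounded in $L^2(\tau,T;V)\cap H^1(\tau,T;V')$ for each $\tau>0$. The Aubin-Lions lemma and (ii) make $m^k$ relatively compact in $L^2(Q)$. For $\psi\in D$, \eqref{eq:dual} shows that the functions $t\mapsto\int\psi\,dm^k(t)$ are equicontinuous. As $D$ is dense in $C(\G)$, the sequence is also relatively compact in $C([0,T];\cM)$. Every limit point is a solution with data $b,m_0$. This proves existence for general $m_0$, and (iii).

For (iv), take $\xi\in V$ with $|\xi|\le1$. Let $\psi$ solve $\partial_t\psi+\mu\partial^2\psi-b\,\partial\psi=0$ on $(0,t)$ with $\psi(t)=\xi$. By comparison, $|\psi|\le1$. Set
\[
I^2=\int_0^t\!\!\int_\G\mu^{-1}|b-\bar b|^2\bar m,\qquad J^2=\int_0^t\!\!\int_\G\mu|\partial\psi|^2\bar m .
\]
Formula \eqref{eq:dual} for $m$ and for $\bar m$ gives $|\int_\G\xi\,(m(t)-\bar m(t))\,dx|\le IJ$. Since $\partial\psi\in L^\infty(0,t;L^2)\cap L^2(0,t;L^\infty)$, the function $\psi^2$ is also admissible in \eqref{eq:dual}. Using it for $\bar m$, we get $2J^2\le1+2IJ$. If $I\le1$, then $J\le2$, and the supremum over $\xi$ gives $\|m(t)-\bar m(t)\|_1\le2I$. If $I>1$, this inequality is trivial.
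\end{proof}

\subsection{Results for the Optimal Transport Problem}\label{app:OT}

Let $\omega_c$ be a modulus of continuity of $c$ in each variable. Let $\cP$ be the set of $(\theta_1,\theta_2)\in C(\G)^2$ with modulus of continuity $\omega_c$ and such that
\[
\theta_1(x)+\theta_2(y)\le c(x,y),\qquad\int_\G\theta_1\,dx=0,\qquad\|\theta_\iota\|_\infty\le3\|c\|_\infty .
\]
This set is convex and compact. It contains every Kantorovich pair: by \eqref{eq:pair}, both functions have modulus $\omega_c$, and $\theta_1$ has zero mean and oscillation at most $2\|c\|_\infty$. Therefore
\begin{equation}\label{eq:maxP}
\cC(m_1,m_2)=\max_{\theta\in\cP}\sum_\iota\int_\G\theta_\iota\,dm_\iota .
\end{equation}
Let $\cP_T$ be the set of $\theta\in L^2(Q)^2$ with $\theta(t)\in\cP$ for a.e.\ $t$. It is convex, closed and bounded, hence weakly compact. For $m_1,m_2\in C([0,T];\cM)\cap L^2(Q)$ define
\[
\Theta(m_1,m_2)=\Big\{\theta\in\cP_T:\ \sum_\iota\int_Q\theta_\iota m_\iota=\int_0^T\cC(m_1(t),m_2(t))\,dt\Big\}.
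\]

\begin{prop}\label{prop:OT}
\begin{enumerate}
\item[(i)] $\Theta(m_1,m_2)$ is nonempty and convex.
\item[(ii)] If $m_\iota^k\to m_\iota$ and $\theta_\iota^k\rightharpoonup\theta_\iota$ in $L^2(Q)$, with $\theta^k\in\Theta(m_1^k,m_2^k)$, then $\theta\in\Theta(m_1,m_2)$.
\item[(iii)] If $m_1,m_2>0$ a.e.\ and $\theta\in\Theta(m_1,m_2)$, then $\theta(t)$ is a Kantorovich pair for $(m_1(t),m_2(t))$ for a.e.\ $t$.
\end{enumerate}
\end{prop}

\begin{proof}
The linear functional $\sum_\iota\int_Q\theta_\iota m_\iota$ attains its maximum on $\cP_T$. By \eqref{eq:maxP} this maximum is at most $\int_0^T\cC(m_1(t),m_2(t))\,dt$. Since $\cP$ is compact, the functions $t\mapsto\sum_\iota\int\theta_\iota\,dm_\iota(t)$, $\theta\in\cP$, are equicontinuous. So this upper bound is approached by pairs which are piecewise constant in time and optimal at the points of a fine partition. This proves (i).

By \eqref{eq:maxP}, $\cC$ is Lipschitz with respect to the $L^1$ norms of the densities. We can thus pass to the limit in the identity defining $\Theta$, which gives (ii).

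In (iii), the pair $\theta(t)$ attains the maximum in \eqref{eq:maxP} for a.e.\ $t$. The function $\min_x\{c(x,\cdot)-\theta_1(t,x)\}$ is continuous and not smaller than $\theta_2(t)$. By weak duality, the two have the same integral against $m_2(t)$. Since $m_2(t)$ has full support, they coincide. The same argument applies to $\theta_1(t)$.
\end{proof}

The last result is essentially \cite[Proposition A.3]{CFM}, which follows \cite[Proposition 7.18]{Sa}.

\begin{prop}\label{prop:OTuniq}
If $c$ satisfies condition (d) of Theorem \ref{thm:main} and $\supp m_1=\G$, then the Kantorovich pair for $(m_1,m_2)$ is unique.
\end{prop}

\begin{proof}
Fix an optimal plan $\pi$. For each $x\in\G$ there is $y(x)$ with $(x,y(x))\in\supp\pi$. For any Kantorovich pair, $\theta_1$ is Lipschitz and $\theta_1(x)+\theta_2(y)=c(x,y)$ on $\supp\pi$. So $c(\cdot,y(x))-\theta_1$ is minimal at $x$, and $\partial\theta_1(x)=\partial_xc(x,y(x))$ for a.e.\ $x$. Since $\G$ is connected and $\theta_1$ has zero mean, this determines $\theta_1$, and then $\theta_2$.
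\end{proof}

\end{document}
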